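# Causal Effects in Connected Populations with Nonlinear Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhadra and Schweinberger (2025) derived closed-form expressions for ego, alter, and total causal effects under spillover and linear contagion. We extend these expressions to nonlinear, unit-dependent contagion, including Markov random fields for binary outcomes. When units respond to neighborhood averages, the error is at most a constant divided by the harmonic mean degree, for every graph and every assignment of interventions. This order is optimal on every graph. We also show that the graph can be replaced by its expectation without spectral concentration or a growing minimum degree. On Erdős–Rényi graphs, the known linear formula holds down to expected degree $\sqrt{2\log N/\log\log N}$ and fails below it. Logistic contagion has a closed form even when it is strong and, unlike linear contagion, it can reverse the sign of the total effect.

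*Keywords:* Coupling, Interference, Linear Response, Markov Random Field, Sparse Random Graph

## 1 Introduction

Many interventions target decisions that people make while watching each other. Suppose that a utility offers some households a rebate ($X\in\{0,1\}$) for installing solar panels ($Y\in\{0,1\}$). A household may hear about the rebate from its neighbors (spillover), and it may see panels on their roofs (contagion). The second channel lets one rebate reach distant households. It also saturates: a household that is nearly certain to install panels hardly responds to its neighbors. The strength of contagion therefore depends on the state of the population, which the intervention changes.

Bhadra and Schweinberger (2025), henceforth BS, describe causal effects when conditional means are linear. Their Theorem 1 expresses the effects through a resolvent of the graph. Their Theorem 2 replaces the graph by its expectation, provided that the minimum degree diverges and the resolvent concentrates in spectral norm. They apply it to low-rank graphs with expected degrees of order at least $\log N$. We show that closed forms require neither linearity nor these two assumptions on the graph.

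### 1.1 Contributions

Given potential outcomes $Y(x)$ for $x\in\{0,1\}^N$, the ego and total effects are

$$
\tau_{E,N}=\frac1N\sum_{i}\mathbb E[Y_i(x_i=1;X_{-i})-Y_i(x_i=0;X_{-i})],
$$

$$
\tau_{T,N}=\frac1N\sum_{i}\sum_j\mathbb E[Y_j(x_i=1;X_{-i})-Y_j(x_i=0;X_{-i})].
$$

The alter effect is $\tau_{A,N}=\tau_{T,N}-\tau_{E,N}$. These are the estimands of Hu et al. (2022), and BS study their limits $\tau_E,\tau_T,\tau_A$. Our results are as follows.

1. We approximate all $N^2$ unit-to-unit effects under nonlinear contagion, on arbitrary graphs (Theorem 1). For neighborhood averages, the error has the optimal order on every graph (Proposition 1).
2. We obtain deterministic closed forms under a second-moment condition on the graph. It permits dependent connections, isolated units, arbitrary rank, and arbitrarily slow growth of degrees (Theorem 2).
3. We locate the exact degree threshold for the formula of BS on Erdős–Rényi graphs (Corollary 1), and we treat weak and strong logistic contagion (Corollary 2).

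The form of our approximation is the linear response formula of mean-field theory (e.g., Kappen and Rodríguez 1998). The closest causal results are those of Li and Wager (2022) and Bhattacharya and Sen (2024, 2025). Li and Wager approximate contractive network dynamics with error of order $d^{-1/2}$ at degree $d$, and use this to characterize long-term effects. Bhattacharya and Sen evaluate the ego effect and a contrast between population-wide allocations in Markov random fields, including strong interactions on dense graphs. Keliger and Ráth (2024) prove tight mean-field errors of order $1/d$ on networks, and Ying (2026) treats heterogeneous steady states. Li and Lunde (2026) analyze heterogeneous linear autoregressions at degrees of order at least $\log N$.

Approximations of expected outcomes do not suffice for $\tau_{T,N}$, which adds $N$ small differences for each unit. Subtracting approximations with error $1/d$ bounds the error in $\tau_{T,N}$ only by $N/d$. The main step of this paper (Lemma 1) controls the differences themselves and removes the factor $N$.

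### 1.2 Notation

The graph has a symmetric adjacency matrix $Z$ with zero diagonal and degrees $N_j$. Put $\eta_j=1/N_j$, with $\eta_j=0$ for isolated units, and

$$
A=\operatorname{diag}(\eta)Z,\qquad h(Z)=\frac1N\sum_j\eta_j .
$$

Without isolated units, $1/h(Z)$ is the harmonic mean degree.

Contagion acts through $W=\operatorname{diag}(c_1(Z),\dots,c_N(Z))Z$, where $c_j>0$ and $W$ has spectral radius at most $1$. The two scalings highlighted by BS are *degree scaling*, $W=A$, and *spectral scaling*, $W=Z/\lambda$ with $\lambda=\max\{1,\|Z\|_2\}$.

Inequalities, absolute values, and squares of vectors are entrywise, and $\circ$ is the entrywise product. For random $v\in\mathbb R^N$, let $\|v\|_*^2=\mathbb E[N^{-1}\sum_jv_j^2]$. A sequence of such vectors is *flat* if its entries are uniformly square integrable, in the sense that

$$
\lim_{R\to\infty}\limsup_{N\to\infty}\|(|v|-R)_+\|_*=0 .
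$$

## 2 Closed-Form Expressions under Nonlinear Contagion

The first condition is the identification assumption of BS. As usual, observed outcomes are $Y=Y(X)$.

**Condition 1.** Given $Z$, the assignment $X$ is independent of the potential outcomes, and every assignment has positive probability.

The second condition replaces linearity. Unit $j$ has a response distribution $Q_j(a,s,u)$ on $[0,1]$, with mean $f_j(a,s,u)$. Here $a\in\{0,1\}$ is its own intervention, $s\in[0,1]$ its exposure to spillover, and $u\ge0$ its exposure to contagion. Under degree scaling, only $u\in[0,1]$ is needed.

**Condition 2.** There are constants $q\in(0,1)$ and $L\ge1$ such that:

(i) The law of $Y$ given $(X,Z)=(x,z)$ is stationary for the process in which each unit $j$, at rate one, redraws its outcome from $Q_j(x_j,(Ax)_j,(Wy)_j)$.

(ii) The 1-Wasserstein distance between $Q_j(a,s,u)$ and $Q_j(a,s',u')$ is at most $L|s-s'|+q|u-u'|$.

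(iii) The partial derivatives of $f_j(a,\cdot,\cdot)$ of orders one to three are continuous and bounded by $L$.

Part (i) holds whenever the $Q_j$ are the full conditional distributions of $Y$ (see Lauritzen and Richardson 2002), and it also covers nonreversible dynamics. Part (ii) is a contraction condition in the sense of Dobrushin (1970). For binary outcomes, and for stochastically monotone families, it only adds the requirement $|\partial_uf_j|\le q$. This is the counterpart of $|\delta|<1$ in BS. Unless stated otherwise, $C$ denotes constants that depend only on $(q,L)$.

Let $\mu(x,z)=\mathbb E[Y\mid X=x,Z=z]$, and collect the unit-to-unit effects in the matrix

$$
T_{ji}(x,z)=\mu_j(x_i=1,x_{-i},z)-\mu_j(x_i=0,x_{-i},z).
$$

The identification result in Theorem 1.1 of BS uses only Condition 1 and gives

$$
\tau_{E,N}=\frac1N\mathbb E[\operatorname{tr}T(X,Z)],\qquad \tau_{T,N}=\frac1N\mathbb E[\mathbf 1^\top T(X,Z)\mathbf 1].\tag{1}
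$$

To approximate $T$, set $s=Ax$ and solve

$$
m_j=f_j(x_j,s_j,u_j),\qquad u=Wm .\tag{2}
$$

The solution is unique because $|\partial_uf_j|\le q$ and $qW$ has spectral radius below one. Define the *effective weights*

$$
\beta_j=f_j(1,s_j,u_j)-f_j(0,s_j,u_j),\quad \gamma_j=\partial_sf_j(x_j,s_j,u_j),\quad \delta_j=\partial_uf_j(x_j,s_j,u_j),
$$

and the closed form

$$
\widetilde T=(I-\operatorname{diag}(\delta)W)^{-1}(\operatorname{diag}(\beta)+\operatorname{diag}(\gamma)A).\tag{3}
$$

Let $\mathcal E(x,z)=N^{-1}\sum_{i,j}|T_{ji}-\widetilde T_{ji}|$. Replacing $T$ by $\widetilde T$ changes each of the three causal effects by at most $\mathbb E[\mathcal E(X,Z)]$.

**Theorem 1.** Assume Conditions 1 and 2.

1. Put $K=(I-qW)^{-1}$, $\kappa=K\mathbf 1$, $\sigma_j=(\sum_kW_{jk}^2)^{1/2}$, and $\epsilon=K^2(\sigma+\eta)$. For every scaling and all $x,z,j$,
$$
\sum_i|T_{ji}-\widetilde T_{ji}|\le C\sum_kK_{jk}\,\kappa_k\min\{1,\epsilon_k\}.
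$$
2. Under degree scaling, for all $N$, $x$, and $z$,
$$
\mathcal E(x,z)\le C\,h(z).
$$
3. Under spectral scaling, $\mathbb E[\mathcal E(X,Z)]\to0$ if $\mathbb E[h(Z)]\to0$ and $(N_j/\lambda)_j$ is flat.
4. Under either of these two scalings, $N^{-1}|\operatorname{tr}\widetilde T-\sum_j\beta_j|\le C\,h(z)$.

For linear conditional means, the effective weights are the regression weights and $T=\widetilde T$. This recovers Theorem 1.2 of BS on graphs without isolated units. In general, a nonlinear population behaves like a linear one whose weights are set by the equilibrium (2). Part 4 simplifies the ego effect, as Theorem 1.3 of BS does, but with the harmonic mean degree in place of the minimum degree.

We next remove the randomness from (3). Write $P=\mathbb E[Z]$, $d_j=\sum_kP_{jk}$, and $\pi_j=\mathbb E[X_j]$.

**Condition 3.** The functions $f_j$ do not depend on $Z$, the assignment $X$ is independent of $Z$, and for all $j$ and $w\in\mathbb R^N$,

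$$
\operatorname{Var}\Big(\sum_kw_kX_k\Big)\le L\sum_kw_k^2,\qquad \operatorname{Var}\Big(\sum_kw_kZ_{jk}\Big)\le L\sum_kP_{jk}w_k^2 .
$$

The bound on $Z$ holds for independent connections with arbitrary probabilities. It also holds for many dependent graphs, such as uniformly random regular graphs.

Let $\bar A_{jk}=P_{jk}/d_j$, with $0/0=0$, and let $\bar\lambda=\mathbb E[\lambda]$. Put $\bar W=\bar A$ under degree scaling and $\bar W=P/\bar\lambda$ under spectral scaling. With $\bar f_j=\pi_jf_j(1,\cdot,\cdot)+(1-\pi_j)f_j(0,\cdot,\cdot)$, solve

$$
\bar m_j=\bar f_j(\bar s_j,\bar u_j),\qquad \bar s=\bar A\pi,\qquad \bar u=\bar W\bar m.
$$

Let $\bar\beta_j$, $\bar\gamma_j$, and $\bar\delta_j$ be the values at $(\bar s_j,\bar u_j)$ of $f_j(1,\cdot,\cdot)-f_j(0,\cdot,\cdot)$, $\partial_s\bar f_j$, and $\partial_u\bar f_j$. Finally, put $\bar h=N^{-1}\sum_j(1+d_j)^{-1}$.

**Theorem 2.** Under Conditions 1–3,

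$$
\tau_{E,N}=\frac1N\mathbf 1^\top\bar\beta+r_E,\qquad 
\tau_{T,N}=\frac1N\mathbf 1^\top(I-\operatorname{diag}(\bar\delta)\bar W)^{-1}(\bar\beta+\bar\gamma)+r_T,
$$

where the remainders behave as follows.

1. Under degree scaling, $|r_E|+|r_T|\le C\,\bar h^{1/2}$.
2. Under spectral scaling, $r_E,r_T\to0$ if $\bar h\to0$, $(d_j/\bar\lambda)_j$ is flat, and $\lambda/\bar\lambda\to1$ in probability. For independent connections, the last requirement follows from the first.
3. Both conclusions also hold if Condition 2 is replaced by the linear model of BS for integrable real outcomes,
$$
\mathbb E[Y_j\mid X,Y_{-j},Z]=\alpha_j+\beta_jX_j+\gamma_j(AX)_j+\delta_j(WY)_j,\tag{4}
$$
with nonrandom $|\beta_j|,|\gamma_j|\le L$ and $|\delta_j|\le q$. In that case $(\bar\beta,\bar\gamma,\bar\delta)=(\beta,\gamma,\delta)$, and only the bound on $Z$ in Condition 3 is needed.

## 3 Examples

Both examples use spectral scaling. An Erdős–Rényi graph with expected degree $d$ has independent connections with probability $d/(N-1)$. Define

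$$
d_\star=\sqrt{\frac{2\log N}{\log\log N}} .
$$

### 3.1 Linear Contagion on Very Sparse Graphs

**Corollary 1.** Assume Condition 1 and (4), with common weights $\beta,\gamma$ and $|\delta|<1$.

1. Suppose that connections are independent, $P_{jk}\le\rho_N$, $\min_jd_j\ge p_{\min}N\rho_N$ for a constant $p_{\min}>0$, and $N\rho_N\to\infty$. Then $\tau_E=\beta$ and
$$
\tau_{T,N}=\frac{\beta+\gamma}N\,\mathbf 1^\top(I-\delta P/\bar\lambda)^{-1}\mathbf 1+o(1).
$$
2. On Erdős–Rényi graphs with $d\to\infty$,
$$
\tau_{T,N}=\frac{\beta+\gamma}{1-\delta\min\{1,d/d_\star\}}+o(1).
$$

Part 1 removes the rank, eigenvalue, and logarithmic degree assumptions from Corollary 1 of BS. Their normalization $\|P\|_2$ becomes $\bar\lambda$, and Part 2 shows that this change is necessary. If $\delta(\beta+\gamma)\ne0$, their value $(\beta+\gamma)/(1-\delta)$ is the limit exactly when $\liminf d/d_\star\ge1$. Below the threshold, a few units of high degree determine $\|Z\|_2$ and thereby weaken contagion for everyone else. The order of $d_\star$ also appears in a sufficient condition of Bhattacharya and Sen (2024).

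### 3.2 Weak and Strong Logistic Contagion

Let $g(w)=1/(1+e^{-w})$, and consider binary outcomes with

$$
\mathbb P(Y_j=1\mid X,Y_{-j},Z)=g(\alpha+\beta X_j+\gamma(AX)_j+\delta(WY)_j).
$$

Let $Z$ be an Erdős–Rényi graph, and let the $X_j$ be independent Bernoulli$(\pi)$ variables, independent of $Z$, with $\pi\in(0,1)$. For $u\in\mathbb R$, put

$$
\varphi(u)=\pi g(\alpha+\beta+\gamma\pi+\delta u)+(1-\pi)g(\alpha+\gamma\pi+\delta u),\qquad \Phi(u)=\int_0^u\varphi(w)\,dw-\frac{u^2}2 .
$$

Call the parameters *regular* if $\Phi$ has a unique global maximizer $u^*$ and $\varphi'(u^*)<1$. They are regular whenever $|\delta|<4$. For fixed $\delta\ge4$, $\beta$, $\gamma$, and $\pi$, they are regular for all but countably many $\alpha$ (Section D).

**Corollary 2.** Assume Condition 1 and regular parameters. Suppose that either (a) $|\delta|<4$ and $\liminf d/d_\star\ge1$, or (b) $\delta\ge4$ and $d/\log N\to\infty$. With $\vartheta=\alpha+\gamma\pi+\delta u^*$ and $\nu=\pi g'(\vartheta+\beta)+(1-\pi)g'(\vartheta)$,

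$$
\tau_E=g(\vartheta+\beta)-g(\vartheta),\qquad \tau_T=\frac{\tau_E+\gamma\nu}{1-\delta\nu}.
$$

Case (b) lies outside Condition 2 and includes populations with several stable equilibria.

Two conclusions of BS turn out to be specific to linearity. First, the ego effect now depends on spillover and contagion even though degrees diverge. Second, contagion can reverse the sign of the total effect. Take $\pi=1/2$ and $(\alpha,\beta,\gamma)=(-1/2,4,-3)$. At $\delta=0$, we have $\vartheta=-2$ and $\tau_T\approx0.447$. At $\delta=6/(g(1)+g(5))\approx3.48$, we have $\vartheta=1$ and $\tau_T\approx-0.066$.

## 4 Statistical Implications

Causal effects in Markov random fields are commonly evaluated by simulating outcomes from a fitted model (Tchetgen Tchetgen et al. 2021). Theorem 1 replaces the simulation by one fixed-point equation and one linear system, which involve only the means $f_j$. No method based on these means has a better worst-case order of error.

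**Proposition 1.** Fix any graph $z$ and use degree scaling. There are two models that satisfy Condition 2 with $(q,L)=(1/2,1)$ and share the same $f_j$, and a Bernoulli design, such that their values of $\tau_{E,N}$ differ by at least $h(z)/9$, as do their values of $\tau_{T,N}$.

Thus, along any sequence of graphs, the means determine the causal effects asymptotically, uniformly over such models and designs, if and only if $h(z)\to0$. On graphs of bounded degree, an estimator must use more than the means.

Our nonlinear results require bounded outcomes, and we go beyond contraction only in Corollary 2(b). We do not claim that the rate in Theorem 2.1 is optimal.

## Supplementary Materials

All proofs appear in the supplement below, which ends with three auxiliary lemmas.

# Supplement

We repeatedly use the following consequences of $K=\sum_{r\ge0}q^rW^r$. Entrywise, $K\ge I$ and $qWK\le K$. Moreover, $v\le qWv+e$ implies $v\le Ke$.

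## A Proof of Theorem 1

Fix $(x,z)$. The proof uses Condition 2(ii) only at $a=x_j$, a fact needed in Section D.

*Coupling.* Let $x^i$ be $x$ with coordinate $i$ flipped, and put $\varsigma=1-2x_i$. Run the processes $Y$ for $x$ and $Y'$ for $x^i$ with common clocks, coupling each pair of draws through a common quantile. This coupling attains the Wasserstein distance.

By Condition 2(ii), the quantile functions depend continuously in $L^1$ on the state. The pair is therefore a Feller process on a compact space. Start it from the product of the two stationary laws. Any weak limit point of its time-averaged laws is stationary and has the same marginals. Let $\mathbb E^i$ denote expectation under such a law, and write

$$
\mathbb S[F]=\sum_i\mathbb E^i[F],
$$

where $F$ may depend on $i$. Define

$$
D=\varsigma(Y'-Y),\quad V=W(Y-m),\quad H=W|D|,\quad b_k=\mathbb I(k=i)+LA_{ki},\quad G=H+b .
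$$

Then $\mathbb E^i[D_j]=T_{ji}$.

Let $F^{(k)}$ be the value of $F$ after an update of unit $k$, and let $\mathbb E_k$ average over that update. The generator is $\mathcal LF=\sum_k(\mathbb E_kF^{(k)}-F)$, and $\mathbb E^i[\mathcal LF]=0$ for bounded $F$. If $F'$ depends only on $(Y_k,Y_k')$, applying this to $FF'$ gives

$$
0=\mathbb E^i\Big[F'\mathcal LF+F\mathcal LF'+\mathbb E_k\{(F^{(k)}-F)(F'^{(k)}-F')\}\Big].\tag{A.1}
$$

*Drifts.* Condition 2(ii) for $k\ne i$, and boundedness for $k=i$, give

$$
\mathbb E_k|D_k^{(k)}|\le qH_k+b_k.\tag{A.2}
$$

Hence $\mathbb E^i|D|\le Kb$. Since $\sum_ib_k\le1+L$, we obtain

$$
\mathbb S[|D|+G]\le C\kappa,\qquad \mathcal LH_j\le-H_j+q(WH)_j+W_{ji}+L(W\eta)_j.\tag{A.3}
$$

With $\xi_k=f_k(x_k,s_k,u_k+V_k)-m_k$, we also have

$$
\mathcal LV=-V+W\xi,\qquad|\xi_k|\le q|V_k|,\qquad|\xi_k-\delta_kV_k|\le CV_k^2.\tag{A.4}
$$

An update of unit $k$ changes each of $V_j$ and $H_j$ by at most $W_{jk}$.

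*Linearization.* Put $U'=WY'=u+V+\varsigma WD$, and let $\nabla$ be the gradient in $(s,u)$. Since $A_{ii}=0$,

$$
\begin{aligned}
\mathbb E_kD_k^{(k)}={}&\mathbb I(k=i)\{f_k(1,s_k,U_k')-f_k(0,s_k,U_k')\}\\
&+\int_0^1\nabla f_k\big(x_k,\,s_k+t\varsigma A_{ki},\,u_k+V_k+t\varsigma(WD)_k\big)\cdot\big(A_{ki},(WD)_k\big)\,dt .
\end{aligned}
$$

Expand the functions on the right around $(s_k,u_k)$. With $J_k=\beta_k\mathbb I(k=i)+\gamma_kA_{ki}$, this gives

$$
\mathcal LD_k=-D_k+\delta_k(WD)_k+J_k+R_k,\tag{A.5}
$$

where

$$
|R_k|\le CG_k\min\{1,|V_k|+H_k+\eta_k\}.\tag{A.6}
$$

Expanding one order further in $V_k$ gives

$$
\big|R_k-V_k\{\delta_k'(WD)_k+J_k'\}\big|\le CG_k(V_k^2+H_k+\eta_k),\tag{A.7}
$$

with nonrandom coefficients $|\delta_k'|\le L$ and $|J_k'|\le Cb_k$.

Taking expectations in (A.5) shows that column $i$ of $T-\widetilde T$ is $(I-\operatorname{diag}(\delta)W)^{-1}\mathbb E^i[R]$. Therefore

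$$
\sum_i|T_{ji}-\widetilde T_{ji}|\le\sum_kK_{jk}\sum_i|\mathbb E^iR_k|.\tag{A.8}
$$

*Proof of Theorem 1.1.* Let $\psi_j=(V_j^2+\sigma_j^2)^{1/2}$, which vanishes for isolated units. For other units, its second derivative in $V_j$ is at most $1/\sigma_j$, and $V_j^2/\psi_j\ge\psi_j-\sigma_j$. By (A.4),

$$
\mathcal L\psi_j\le\frac{V_j}{\psi_j}\mathcal LV_j+\frac{\sigma_j}2\le-\psi_j+q(W\psi)_j+\frac32\sigma_j .
$$

Because $W_{jk}\le\sigma_j$, Lemma 1 applies to $F=\psi+H$ with $e=C(\sigma+W\eta)$. Together with (A.3) and (A.6), it gives $\mathbb S[|R_k|]\le C\kappa_k\min\{1,\epsilon_k\}$. Now use (A.8).

*Proof of Theorem 1.2.* Here $W=A$, $\kappa\le(1-q)^{-1}\mathbf 1$, $|V|\le\mathbf 1$, and $\sigma_j^2=\eta_j$. By (A.4) and Jensen's inequality,

$$
\mathcal LV_j^2\le-2V_j^2+2q|V_j|(A|V|)_j+\eta_j\le-V_j^2+q(AV^2)_j+\eta_j .
$$

An update changes $V_j^2+H_j$ by at most $3\eta_j$. Lemma 1 thus applies to $F=V^2+H$ with $e=C(\eta+A\eta)$. Writing $\zeta=K^2\eta$, we get

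$$
\mathbb E^iV^2\le CK\eta,\qquad \mathbb S[(V_j^2+H_j+\eta_j)(|D_k|+G_k)]\le C\zeta_j\quad\text{for all }j,k.\tag{A.9}
$$

By (A.4), $|\mathbb E^iV|\le qA|\mathbb E^iV|+CAK\eta$, so

$$
|\mathbb E^iV|\le C\zeta.\tag{A.10}
$$

It remains to control the term in (A.7) that is linear in $V_k$. Set $\Psi_{jk}=\sum_i|\mathbb E^i[V_jD_k]|$. Equations (A.1), (A.4), and (A.5) give

$$
2\mathbb E^i[V_jD_k]=\mathbb E^i\Big[(A\xi)_jD_k+V_j\{\delta_k(AD)_k+J_k+R_k\}+\mathbb E_k\{(V_j^{(k)}-V_j)(D_k^{(k)}-D_k)\}\Big].
$$

Take absolute values and sum over $i$. The five terms on the right are bounded as follows.

- The term with $\xi$ contributes at most $q(A\Psi)_{jk}+C\zeta_j$, by (A.4), (A.9), and $A\zeta\le C\zeta$.
- The term with $\delta_k$ contributes at most $q(\Psi A^\top)_{jk}$.
- The term with $J_k$ contributes at most $C\zeta_j$, by (A.10) and $\sum_i|J_k|\le C$.
- By (A.6), $|V_jR_k|\le CG_k(V_j^2+V_k^2+H_k+\eta_k)$. By (A.9), this contributes at most $C(\zeta_j+\zeta_k)$.
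- The last term contributes at most $\eta_j\mathbb S[|D_k|+G_k]\le C\zeta_j$, by (A.2) and (A.3).

Hence, for a constant $C_1$,

$$
(I-qA)\Psi+\Psi(I-qA)^\top\le C_1(\zeta\mathbf 1^\top+\mathbf 1\zeta^\top).
$$

The matrix $\Psi^*=C_1\{K\zeta\mathbf 1^\top+\mathbf 1(K\zeta)^\top\}$ satisfies the reverse inequality, because $(I-qA)\mathbf 1\ge0$. If the largest entry of $\Psi-\Psi^*$ were positive, it would be at most $q$ times itself. Thus $\Psi\le\Psi^*$.

Now (A.7), (A.9), and (A.10) yield

$$
\sum_i|\mathbb E^iR_k|\le C\Big(\sum_lA_{kl}\Psi_{kl}+\zeta_k\Big)\le C(K^3\eta)_k .
$$

By (A.8), $\mathcal E\le CN^{-1}\mathbf 1^\top K^4\eta$.

The symmetric matrix $S=\operatorname{diag}(\sqrt\eta)\,z\operatorname{diag}(\sqrt\eta)$ has the same eigenvalues as $A$, so $\|S\|_2\le1$. For every $r\ge0$,

$$
\mathbf 1^\top A^r\eta=\sqrt\eta^{\,\top}S^r\sqrt\eta\le Nh(z).
$$

Expanding $K^4$ in powers of $A$ gives $\mathbf 1^\top K^4\eta\le(1-q)^{-4}Nh(z)$, which proves the claim.

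*Proof of Theorem 1.3.* If $n>0$ units are not isolated, then $\lambda\ge\sum_jN_j/n$. By Cauchy–Schwarz,

$$
\|W\|_F^2=\frac{\sum_jN_j}{\lambda^2}\le\frac{n^2}{\sum_jN_j}\le Nh(z)=\|A\|_F^2.\tag{A.11}
$$

For the empty graph, both norms vanish. Thus $\|\epsilon\|_*^2\le C\,\mathbb E[h(Z)]\to0$.

Since $K$ is symmetric, Part 1 gives $\mathbb E[\mathcal E]\le C\|\kappa\circ\omega\|_*^2$, where $\omega_k=\min\{1,\epsilon_k\}^{1/2}$. We have $\|\omega\|_*^2\le\|\epsilon\|_*\to0$, and $W\mathbf 1$ is flat by assumption. Lemma 3 completes the proof.

*Proof of Theorem 1.4.* Expanding (3) and using $\operatorname{tr}A=\operatorname{tr}W=0$,

$$
\Big|\operatorname{tr}\widetilde T-\sum_j\beta_j\Big|\le C\sum_{r\ge2}q^r\operatorname{tr}W^r+C\sum_{r\ge1}q^r\operatorname{tr}(W^rA).
$$

The eigenvalues of $W$ have modulus at most one. By Schur's inequality, $\operatorname{tr}W^r\le\|W\|_F^2\le Nh(z)$ for $r\ge2$. Under degree scaling, this also bounds the second sum. Under spectral scaling, $\operatorname{tr}(W^rA)\le\|W\|_F\|A\|_F\le Nh(z)$ by (A.11). ∎

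## B Proof of Theorem 2

Under degree scaling, use the norm $\|v\|^2=\mathbb E[N^{-1}\sum_j\max\{1,N_j\}v_j^2]$. Under spectral scaling, use $\|v\|=\|v\|_*$. In both cases $\|Wv\|\le\|v\|$. For degree scaling, this follows from

$$
\sum_jN_j(Av)_j^2\le\sum_{j,k}Z_{jk}v_k^2=\sum_kN_kv_k^2.
$$

Let $\hat m_j,\hat\gamma_j,\hat\delta_j$ be the values of $f_j,\partial_sf_j,\partial_uf_j$ at $(X_j,\bar s_j,\bar u_j)$. Put

$$
t=\widetilde T\mathbf 1,\qquad \bar t=(I-\operatorname{diag}(\bar\delta)\bar W)^{-1}(\bar\beta+\bar\gamma),\qquad\hat t=\bar\beta+\hat\gamma+\hat\delta\circ\bar W\bar t .
$$

The entries $\hat m_j$ and $\hat t_j$ depend only on $X_j$, and their means are $\bar m_j$ and $\bar t_j$. Define the residuals

$$
e_1=AX-\bar A\pi,\quad e_2=W\hat m-\bar W\bar m,\quad e_3=W\hat t-\bar W\bar t,\quad e_4=\mathbf 1-A\mathbf 1 .
$$

From $|u-\bar u|\le W(L|e_1|+q|u-\bar u|)+|e_2|$, we get $\|u-\bar u\|\le C(\|e_1\|+\|e_2\|)$. Hence $\omega_j=\min\{1,|e_{1,j}|+|u_j-\bar u_j|\}$ satisfies

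$$
\|\omega\|\le C(\|e_1\|+\|e_2\|),\qquad|\beta-\bar\beta|+|\gamma-\hat\gamma|+|\delta-\hat\delta|\le C\omega.\tag{B.1}
$$

Since $t=\beta+\gamma\circ A\mathbf 1+\delta\circ Wt$,

$$
t-\hat t=(\beta-\bar\beta)+(\gamma-\hat\gamma)-\gamma\circ e_4+\delta\circ\{W(t-\hat t)+e_3\}+(\delta-\hat\delta)\circ\bar W\bar t .
$$

Consequently,

$$
\|t-\hat t\|\le C\big(\|\omega\circ(\mathbf 1+|\bar W\bar t|)\|+\|e_3\|+\|e_4\|\big).\tag{B.2}
$$

Lemma 2 also gives $\mathbb E[h(Z)]\le C\bar h$.

*Proof of Theorem 2.1.* The entries of $\hat m$, $\hat t$, and $\bar W\bar t$ are bounded by $C$. Lemma 2 bounds $\|e_1\|$, $\|e_2\|$, and $\|e_3\|$ by $C$. The vector $e_4$ is the indicator of isolated units, so $\|e_4\|\le1$. By (B.1) and (B.2), $\|\beta-\bar\beta\|+\|t-\hat t\|\le C$.

For any random $v$, Cauchy–Schwarz and Lemma 2 give

$$
\mathbb E\Big[\frac1N\sum_j|v_j|\Big]\le C\,\bar h^{1/2}\|v\|.
$$

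Apply this to $\beta-\bar\beta$ and $t-\hat t$, and use (1) with Theorems 1.2 and 1.4.

*Proof of Theorem 2.2.* Let $\bar d=N^{-1}\sum_jd_j$. By Jensen's inequality, $\bar\lambda\ge\|P\|_2\ge\bar d\ge1/\bar h-1\to\infty$. In particular, $\|\bar W\|_2\le1$.

We claim that

$$
\|Wv-\bar W\,\mathbb Ev\|_*\to0\tag{B.3}
$$

whenever $v_k$ is a function of $X_k$ and $|v|$ is dominated by a nonrandom flat vector. By truncation and $\|W\|_2,\|\bar W\|_2\le1$, it suffices to consider $|v|\le\mathbf 1$. Write

$$
Wv-\bar W\,\mathbb Ev=(1-\lambda/\bar\lambda)Wv+(Z-P)v/\bar\lambda+P(v-\mathbb Ev)/\bar\lambda .
$$

By Condition 3, the last two terms have squared $*$-norms at most $C\bar d/\bar\lambda^2\to0$. The Euclidean norm of the first is $o_P(\sqrt N)$. The Euclidean norm of the left side is at most $2\sqrt N$, so bounded convergence proves (B.3).

By Lemma 3, $(I-q\bar W)^{-1}\mathbf 1$ is flat, and a constant multiple of it dominates $|\hat t|$ and $|\bar W\bar t|$. Thus $\|e_2\|,\|e_3\|\to0$ by (B.3). Since $|e_1|\le\mathbf 1$, Lemma 2 and Cauchy–Schwarz give $\|e_1\|^2\le C\bar h^{1/2}$ and $\|e_4\|^2\le C\bar h$. Now (B.1), (B.2), and Lemma 3 show that $\|\beta-\bar\beta\|+\|t-\hat t\|\to0$.

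Taking $v=\mathbf 1$ in (B.3) shows that $W\mathbf 1$ is flat. Theorems 1.3 and 1.4 therefore apply and give the result.

The largest eigenvalue of a symmetric matrix with independent upper-triangular entries in $[-1,1]$ has variance at most $16$ (Boucheron et al. 2013, Example 3.14). For $Z$, that eigenvalue equals $\|Z\|_2$. Since $\bar\lambda\to\infty$, independent connections imply $\lambda/\bar\lambda\to1$ in probability.

*Proof of Theorem 2.3.* Taking expectations in (4) given $(X,Z)$ yields $T=\widetilde T$, as in Lemma 1 of BS. The weights are nonrandom, so we may take $\hat t=\bar t$, and (B.2) holds with $\omega=0$. The remaining residuals $e_3,e_4$ and the proof of Theorem 1.4 involve neither $X$ nor the law of $Y$. The arguments above then apply unchanged. ∎

## C Proof of Corollary 1

In Part 1, $\bar h\to0$ and $d_j/\bar\lambda\le1/p_{\min}$, so Theorem 2.3 applies.

In Part 2, $P\mathbf 1=d\mathbf 1$, so it suffices to show that

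$$
d/\bar\lambda=\min\{1,d/d_\star\}+o(1).\tag{C.1}
$$

Let $N_{\max}=\max_jN_j$. Krivelevich and Sudakov (2003, Theorem 1.1) show that $\|Z\|_2=(1+o_P(1))\max\{d,\sqrt{N_{\max}}\}$ whenever this maximum diverges. Also, $\lambda/\bar\lambda\to1$ in probability. By passing to subsequences, assume that $d/d_\star\to c\in[0,\infty]$.

If $c=\infty$, then $\mathbb P(N_{\max}\ge d^2)\le N(e/d)^{d^2}\to0$, which proves (C.1).

Otherwise, let $k=\lceil ad_\star^2\rceil$ for fixed $a>0$, and let $p=d/(N-1)$. For $N/3\le n\le N$, the probability that a Binomial$(n,p)$ variable is at least $k$ lies between $(np/k)^k(1-p)^n$ and $(enp/k)^k$. Its logarithm is therefore $-k\log(k/d)+O(k)$. Upper bounds on $N_{\max}$ follow by a union bound. For lower bounds, split the units into halves and count, for each unit in the first half, its connections to the second half. These counts are independent.

If $0<c<\infty$, the tail probability is $N^{-a+o(1)}$, so $N_{\max}/d_\star^2\to1$ in probability. If $c=0$ and $a=1/3$, it is at least $N^{-2/3+o(1)}$, so $N_{\max}\ge d_\star^2/3$ with probability tending to one. Both cases give (C.1). ∎

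## D Proof of Corollary 2

In this section, constants may depend on all model parameters.

*Regularity.* If $|\delta|<4$, then $\Phi''\le|\delta|/4-1<0$. If $\delta\ge4$, substitute $w=\alpha+\gamma\pi+\delta u$. Maximizing $\Phi$ then amounts to maximizing

$$
\Lambda(w)-\frac{w^2}{2\delta}+\frac{w(\alpha+\gamma\pi)}\delta,\qquad\Lambda(w)=\pi\log(1+e^{w+\beta})+(1-\pi)\log(1+e^w).
$$

The maximum is convex in $\alpha$, and the maximizer is unique wherever the maximum is differentiable. This excludes countably many $\alpha$. Failure of $\varphi'(u^*)<1$ requires $\delta\Lambda''(w)=1$. This nontrivial analytic equation has countably many solutions, and each is a critical point for only one $\alpha$.

*Case (a).* Condition 2 holds because $g'\le1/4$. In Theorem 2.2, $\bar s=\pi\mathbf 1$, and all entries of $\bar u$ equal the solution of $u=(d/\bar\lambda)\varphi(u)$. By (C.1), this solution tends to $u^*$. Hence $(\bar\beta_j,\bar\gamma_j,\bar\delta_j)\to(g(\vartheta+\beta)-g(\vartheta),\gamma\nu,\delta\nu)$, and the result follows.

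*Case (b).* We show that all exposures stay near $u^*$, and then apply Theorem 1 to a model that is modified elsewhere. The localization uses standard tools for mean-field Ising models (cf. Deb and Mukherjee 2023).

For $d\ge\log N$, Theorem 5.2 of Lei and Rinaldo (2015) gives $\|Z-P\|_2\le C\sqrt d$ with probability at least $1-N^{-2}$. Combine this with Bernstein's inequality. Outside an event of probability $O(N^{-2})$, and uniformly in $j$,

$$
\|W-N^{-1}\mathbf 1\mathbf 1^\top\|_2=o(1),\quad \frac{N_j}d=1+o(1),\quad\frac\lambda d=1+o(1),\quad s_j=\pi+o(1),\quad \frac1N\sum_kx_k=\pi+o(1).\tag{D.1}
$$

Since $|T_{ji}|\le1$, the exceptional event contributes $O(1/N)$ to (1). Fix $(x,z)$ satisfying (D.1). Every $x^i$ then satisfies (D.1) as well, so Steps 1 and 2 below hold uniformly for $x,x^1,\dots,x^N$.

For $a\in\{0,1\}$, put $q_a=\delta\max_{|w|\le3\delta r}g'(\vartheta+\beta a+w)$. Because $\delta\nu=\varphi'(u^*)<1$, we can fix $r>0$ and $q$ with $\pi q_1+(1-\pi)q_0<q<1$. For large $N$,

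$$
\sum_kW_{jk}\,q_{x_k}\le q\quad\text{for all }j.\tag{D.2}
$$

*Step 1: localization.* Let $U=WY$. We show that, conditionally on $(x,z)$,

$$
\mathbb P\big(\max_j|U_j-u^*|>r\big)\le N^{-3}.\tag{D.3}
$$

The law of $Y$ is proportional to $\exp\{\sum_jy_j(\alpha+\beta x_j+\gamma s_j)+\delta y^\top Wy/2\}$. Replacing $s_j$ by $\pi$ and $W$ by $N^{-1}\mathbf 1\mathbf 1^\top$ changes probabilities by factors $e^{o(N)}$. Write $\bar y=N^{-1}\sum_jy_j$ and use the Hubbard–Stratonovich identity

$$
e^{\delta N\bar y^2/2}\propto\int e^{\delta N(u\bar y-u^2/2)}\,du.
$$

It represents the resulting law as a mixture of product laws with success probabilities $g(\alpha+\beta x_j+\gamma\pi+\delta u)$. The mixing density is proportional to $\exp\{\delta N(\Phi(u)+o(1)|u|)\}$, so it concentrates exponentially fast at $u^*=\varphi(u^*)$. By Hoeffding's inequality, for each fixed $\varepsilon>0$, the event $|\bar Y-u^*|\le\varepsilon$ has probability at least $1-e^{-cN}$ under the original law. On this event, $\|U-u^*\mathbf 1\|_2\le2\varepsilon\sqrt N$.

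Next, let $p_k=\mathbb P(Y_k=1\mid Y_{-k})$ and $\phi_j=\sum_kW_{jk}(Y_k-p_k)$. We use the argument of Chatterjee (2007). Flipping $Y_k$ changes $\phi_j$ by at most $W_{jk}+\delta(W^2)_{jk}/4\le C/d$. Conditioning on $Y_{-k}$ and using $|e^a-e^b|\le|a-b|(e^a+e^b)/2$ gives

$$
\big|\mathbb E[(Y_k-p_k)e^{\theta\phi_j}]\big|\le C|\theta|d^{-1}\,\mathbb E[e^{\theta\phi_j}].
$$

Multiply by $W_{jk}$, sum over $k$, and integrate in $\theta$ to get $\log\mathbb E[e^{\theta\phi_j}]\le C\theta^2/d$. Thus $\max_j|\phi_j|\le\varepsilon$ except with probability $2Ne^{-c\varepsilon^2d}$.

Suppose that both events occur, and let $B=\{j:|U_j-u^*|>r\}$. Then $|B|\le4\varepsilon^2N/r^2$. For $k\notin B$, we have $|p_k-g(\vartheta+\beta x_k)|\le q_{x_k}r+o(1)$. Also, $\sum_kW_{jk}\,g(\vartheta+\beta x_k)=u^*+o(1)$. Hence (D.2) gives

$$
|U_j-u^*|\le\varepsilon+qr+(W\mathbf 1_B)_j+o(1).
$$

Summing over $j\in B$ and using (D.1),

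$$
\{(1-q)r-2\varepsilon\}|B|\le\mathbf 1_B^\top W\mathbf 1_B\le\{4\varepsilon^2/r^2+o(1)\}|B| .
$$

For small $\varepsilon$, this forces $B=\emptyset$. Since $d/\log N\to\infty$, (D.3) follows.

*Step 2: a contractive model.* Choose a smooth function $\chi$ with bounded derivatives such that $|\chi'|\le1$, $|\chi|\le3\delta r$, and $\chi(w)=w$ for $|w|\le2\delta r$. Consider Bernoulli updates with mean

$$
f^\circ(a,s,u)=g\big(\vartheta+\beta a+\chi(\gamma(s-\pi)+\delta(u-u^*))\big).
$$

This mean is $q_a$-Lipschitz in $u$. By (D.1), it agrees with the original mean whenever $|u-u^*|\le r$.

Take a stationary quantile coupling of the two processes, and put $v_k=\mathbb E|Y_k-Y_k^\circ|$. By (D.3), $v_k\le q_{x_k}(Wv)_k+N^{-3}$. Multiplying by $W$ and using (D.2) gives $\max_k(Wv)_k=O(N^{-3})$, and then $\max_kv_k=O(N^{-3})$. The effect matrices of the two models therefore differ entrywise by $O(N^{-3})$.

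*Step 3: the closed form.* Keep $x$ fixed, and express the modified model through $W^\circ=\operatorname{diag}(q_{x_k}/q)W$, rescaling the argument $u$ of each unit accordingly. This leaves (3) unchanged. Condition 2(ii) now holds at $a=x_k$, which is all that Section A uses.

By (D.2), $W^\circ$ has spectral radius at most one and $(I-qW^\circ)^{-1}$ has bounded row sums. The entries of $\sigma+\eta$ are $O(d^{-1/2})$. Theorem 1.1 therefore bounds the error of (3) by $O(d^{-1/2})$.

It remains to evaluate (3), which we do in the original scale. By (D.1) and (D.2), the equilibrium satisfies $\max_j|u_j-u^*|\le q\max_j|u_j-u^*|+o(1)$. Thus $u_j\to u^*$ uniformly. With $\beta^*=g(\vartheta+\beta)-g(\vartheta)$,

$$
(\beta_k,\gamma_k,\delta_k)=\big(\beta^*,\ \gamma g'(\vartheta+\beta x_k),\ \delta g'(\vartheta+\beta x_k)\big)+o(1).
$$

The vector $y=W\widetilde T\mathbf 1$ therefore satisfies

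$$
y_j=\beta^*+\gamma\nu+o(1)+\sum_kW_{jk}\delta_ky_k.
$$

The coefficients $W_{jk}\delta_k$ are nonnegative and have row sums $\delta\nu+o(1)$. Hence $y_j\to(\beta^*+\gamma\nu)/(1-\delta\nu)$ uniformly. Averaging $(\widetilde T\mathbf 1)_k=\beta_k+\gamma_k+\delta_ky_k$ gives the same limit for $\tau_{T,N}$.

Finally, the resolvent in (3) has bounded row sums, and the entries of $A$, $W$, and $WA$ are $O(1/d)$. So $\widetilde T_{kk}=\beta_k+O(1/d)$, and $\tau_E=\beta^*$. ∎

## E Proof of Proposition 1

Take $f_j(a,s,u)=\tfrac12+\tfrac a2(u-\tfrac12)^2$. In the first model, $Q_j$ is the point mass at $f_j$. In the second, it is Bernoulli$(f_j)$. Both satisfy Condition 2 with $(q,L)=(1/2,1)$ when outcomes follow a stationary law.

Consider $T(0,z)$. Untreated units ignore their neighbors, so its off-diagonal entries vanish in both models. Isolated units have the same diagonal entry in both.

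Suppose that only a nonisolated unit $i$ is treated. Its neighbors have outcome $1/2$ in the first model and are independent fair coins in the second. Thus $T_{ii}=0$ in the first model and $T_{ii}=1/(8N_i)$ in the second. At $x=0$, both $N^{-1}\operatorname{tr}T$ and $N^{-1}\mathbf 1^\top T\mathbf 1$ differ between the models by $h(z)/8$.

Under a Bernoulli$(\pi)$ design, the effects (1) are polynomials in $\pi$. Any sufficiently small $\pi>0$ proves the claim. ∎

## F Statements and Proofs of Lemmas

The first lemma says that fluctuations remain small even when they are weighted by the discrepancies caused by changing one intervention.

**Lemma 1.** In the setting of Section A, let $F$ be a bounded nonnegative vector function of the state, possibly depending on $i$. Let $e\ge0$ be a nonrandom vector that does not depend on $i$. Suppose that $\mathcal LF\le-F+qWF+e$ and that $|F_j^{(k)}-F_j|\le e_j$ for all $j,k$. Then

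$$
\mathbb E^iF\le Ke,\qquad\mathbb S[F_j(|D_k|+G_k)]\le C(K^2e)_j\,\kappa_k\quad\text{for all }j,k.
$$

*Proof.* The first bound follows from $\mathbb E^i[\mathcal LF]=0$. It implies $\mathbb S[F_jb_k]\le C(Ke)_j$.

Apply (A.1) to $F_j$ and $|D_k|$, use (A.2), and sum over $i$:

$$
2\mathbb S[F_j|D_k|]\le q\,\mathbb S[(WF)_j|D_k|]+q\,\mathbb S[F_jH_k]+\mathbb S[F_jb_k]+e_j\,\mathbb S[2|D_k|+G_k].
$$

Let $r_j=\max_k\mathbb S[F_j|D_k|]/\kappa_k$. Since $qW\kappa\le\kappa$, we have $q\,\mathbb S[F_jH_k]\le r_j\kappa_k$. Divide the display by $\kappa_k\ge1$, use (A.3), and maximize over $k$:

$$
2r_j\le q(Wr)_j+r_j+C(Ke)_j .
$$

Thus $r\le CK^2e$. The bounds on $\mathbb S[F_jH_k]$ and $\mathbb S[F_jb_k]$ then cover $G_k$. ∎

**Lemma 2.** Assume Condition 3. If $v_k$ is a function of $X_k$ with $|v_k|\le1$, then

$$
\mathbb E\Big[\frac1{1+N_j}\Big]\le\frac C{1+d_j},\qquad\mathbb E\big[(1+N_j)(Av-\bar A\,\mathbb Ev)_j^2\big]\le C .
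$$

For nonrandom $v$, only the bound on $Z$ in Condition 3 is needed.

*Proof.* Both claims are immediate if $d_j\le1$. Otherwise, Chebyshev's inequality gives $\mathbb P(N_j<d_j/2)\le4L/d_j$, which proves the first claim. The same event contributes at most $4(1+d_j/2)\cdot4L/d_j\le C$ to the second expectation.

On its complement, $(1+N_j)/N_j^2\le4/d_j$ and

$$
(Av-\bar A\,\mathbb Ev)_j=\frac1{N_j}\sum_k(Z_{jk}-P_{jk})\{v_k-(\bar Av)_j\}+\{\bar A(v-\mathbb Ev)\}_j .
$$

Given $X$, the sum has second moment at most $4Ld_j$. Each $v_k$ is affine in $X_k$ with slope at most $2$ in absolute value. The last term therefore has second moment at most $4L\sum_kP_{jk}^2/d_j^2\le4L/d_j$, and it is independent of $N_j$. Both contributions are bounded by $C$. ∎

**Lemma 3.** Let $W$ be a sequence of possibly random nonnegative matrices with $\|W\|_2\le1$ and $W\mathbf 1$ flat. Then $(I-qW)^{-1}\mathbf 1$ is flat. Moreover, if $v$ is flat, $0\le\omega\le\mathbf 1$, and $\|\omega\|_*\to0$, then $\|v\circ\omega\|_*\to0$.

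*Proof.* Flatness is preserved by finite sums, scalar multiples, domination, and approximation in $\limsup_N\|\cdot\|_*$. If $v$ is flat, then

$$
|Wv|\le R\,W\mathbf 1+W(|v|-R)_+,
$$

and the last term has norm at most $\|(|v|-R)_+\|_*$. Hence $Wv$ is flat, and so is every $W^r\mathbf 1$. The tails of $\sum_rq^rW^r\mathbf 1$ are uniformly small in $\|\cdot\|_*$, which proves the first claim. The second follows from $\|v\circ\omega\|_*\le R\|\omega\|_*+\|(|v|-R)_+\|_*$. ∎
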